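# A BARRIER FUNCTION METHOD FOR MINIMAX PROBLEMS WITH NO INNER MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of Polak, Higgins and Mayne solves a semi-infinite minimax problem by approximately minimizing a barrier function at each of a sequence of levels. A homotopy step supplies the starting point for each minimization. We show that the minimizations can be omitted. Under a step size test with a fixed tolerance $\theta\le1$, the homotopy step alone produces sequences all of whose accumulation points are stationary. The component functions must be locally Lipschitz in the index and have locally Lipschitz gradients, but no convexity or nondegeneracy is assumed. The constant 1 is sharp: for each $\theta>1$, with sufficiently fine backtracking, the method jams on a convex problem in two variables. For the inverse barrier and $\theta<1$, convergence is linear at solutions with regular contacts that satisfy the Haar condition. These include an example on which exact inner minimization converges only like $1/i$.

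## KEY WORDS

Barrier function methods, minimax algorithms, semi-infinite optimization, homotopy, affine scaling, degeneracy.

## 1. INTRODUCTION

A barrier function method alternates between two operations. It tightens a parameter, which brings the iterate near the boundary of the admissible set, and then it recenters the iterate. In [Pol.1], Polak, Higgins and Mayne constructed such a method for the problem

$$\mathbf{MMP}:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le k\le l}\ \max_{t\in[0,1]}\phi^k(x,t).\tag{1.1}$$

When there is one component function, their barrier at a level $\alpha>\psi(x)$ is

$$p(x,\alpha)\triangleq\int_0^1\frac{dt}{\alpha-\phi(x,t)}.\tag{1.2}$$

After each change of level, an inner loop reduces $p(\cdot,\alpha)$ until the norm of $\nabla_xp$ is below a fixed bound. They point out that one steepest descent step cannot replace this loop, and they report that the loop lengthens near a solution. To shorten it, they start it from the *homotopy step*

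$$x'=x-\tilde H(x,\alpha)^{-1}p_{\alpha x}(x,\alpha)\,(\alpha'-\alpha),\tag{1.3}$$

where $\alpha'$ is the new level and $\tilde H$ is a regularized Gauss-Newton approximation to $p_{xx}$.

We ask whether the initialization can do the whole job. *Can the levels be chosen so that (1.3), with no inner minimization at all, is globally convergent?*

There is reason for doubt. The step (1.3) only keeps $\nabla_xp$ constant to first order, so its errors are never corrected. Nevertheless the answer is yes. The vector $\nabla_xp$ is a weighted integral of the component gradients. We accept a step when the relative errors in the linearized weights, together with zero, fit in an interval of length $\theta s$, where $s$ is the predicted relative growth of the total weight. Under the Lipschitz hypotheses of Section 2, we prove the following.

(a) If $\theta\le1$, every accumulation point is stationary (Theorem 3.3). The problem may be nonconvex, and the active sets may be infinite and degenerate.

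(b) If $\theta>1$ and the backtracking factor exceeds $1/\theta$, the method can converge to a nonstationary point of the maximum of two convex quadratics, from an open set of starting points (Theorem 4.1).

(c) For the barrier (1.2), $\theta<1$ and $C^2$ data, convergence is linear at a solution with $n+1$ regular contacts satisfying the Haar condition (Theorem 4.2).

(d) For the barrier (1.2), $\theta\le1/3$ and affine problems with bounded level sets, the unregularized method has error $O(1/i)$ after $i$ steps (Theorem 4.3). Exact inner minimization guarantees no better order on this class.

The Appendix extends (a) to problems with inequality constraints, assuming $\theta<1$, bounded iterates and the Mangasarian-Fromovitz condition.

The closest earlier work concerns affine scaling, because (1.3) is a regularized step of Dikin's type [Dik.1] on the epigraph of $\psi$. For linear programs, convergence of affine scaling without nondegeneracy is proved in [Tsu.1, Tsu.2], and power barriers are treated in [Sai.1]. Ferris and Philpott [Fer.1] carried the method over to semi-infinite linear programs. Vanderbei [Van.1] then gave such a program on which it fails, from some starting points, for every fixed step, and Muramatsu [Mur.1] found a failure in semidefinite programming. Qian, Liao and Sun [Qia.1] restored convergence for linearly constrained convex semidefinite programs with bounded solution sets by changing the step size rule.

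For nonconvex objectives the results are weaker, even with finitely many linear constraints. The methods of [Tse.1, Bom.1] guarantee the correct signs of the limiting multipliers only under a further hypothesis, such as strict complementarity or isolated limit points; see also [Che.1]. Ding and Toh [Din.1] show that the continuous trajectories leave neighborhoods of spurious stationary points. They exclude accumulation at such points under complementarity or isolation conditions, or after perturbing the problem. Single-loop methods such as [Cur.1] are of a different kind, since their directions contain the barrier gradient, which is a centering term.

To our knowledge, (a) is the first result for an affine scaling method without centering that gives stationarity of all accumulation points on nonconvex, degenerate problems. It concerns the regularized metric of [Pol.1], and we make no such claim for Dikin's original metric. We borrow two ideas. One is the blow-up of the barrier integral under a Lipschitz condition [Pol.1]. The other is to follow affine scaling through the gradient of the barrier [Bay.1, Din.1]. The new ingredients are the step size test, and the observation that the regularization in $\tilde H$ makes the iterates too slow to keep leaving and revisiting a spurious point.

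Section 2 states the algorithm and Section 3 proves its convergence. Section 4 contains the examples and rates, and Section 5 discusses what remains open.

## 2. THE ALGORITHM

Let $T$ be the disjoint union of $l$ copies of $[0,1]$, and put $\phi=\phi^k$ on the $k$th copy. An ordinary function of $x$ is a component that does not depend on $t$. Unmarked integrals are over $T$, and $|\cdot|$ is the Euclidean norm. Let

$$C\triangleq\{(x,\alpha)\in\mathbb R^{n+1}\mid\psi(x)<\alpha\}.$$

The following hypothesis is in force throughout. It is that of [Pol.1], with Lipschitz continuity of the gradients added.

**Assumption 1:** The functions $\phi$ and $\nabla_x\phi$ are continuous. For $x$ in any bounded set, $\phi(x,\cdot)$ is Lipschitz on each copy of $[0,1]$, uniformly in $x$, and $\nabla_x\phi(\cdot,t)$ is Lipschitz, uniformly in $t$. ■

Fix $q\ge1$ and $\sigma>0$. For $(x,\alpha)\in C$, define the slacks, gradients and weights

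$$u(t)\triangleq\alpha-\phi(x,t),\qquad a(t)\triangleq\nabla_x\phi(x,t),\qquad w(t)\triangleq u(t)^{-q},\tag{2.1}$$

and put $W\triangleq\int w$ and $E[g]\triangleq W^{-1}\int gw$. The barrier is $p=\int u^{1-q}/(q-1)$ if $q>1$, and $p=-\int\log u$ if $q=1$. We have

$$\nabla_xp=WE[a],\qquad p_{\alpha x}=-qWE[a/u],\qquad \tilde H\triangleq W\big(qE[aa^T/u]+\sigma I\big).\tag{2.2}$$

For $q=2$, $\tilde H$ is the matrix (2.24) of [Pol.1], except that we retain the factor 2 which differentiation produces in the first term.

It is convenient to write the homotopy step in normalized form. Let $(h,\omega)\in\mathbb R^n\times\mathbb R$ minimize the strictly convex quadratic

$$\frac q2E\left[\frac{(\omega+a\cdot h)^2}{u}\right]+\frac\sigma2|h|^2-\omega,\tag{2.3}$$

and define

$$v(t)\triangleq q\,\frac{\omega+a(t)\cdot h}{u(t)}.\tag{2.4}$$

The optimality conditions for (2.3) are

$$E[v]=1,\qquad E[va]=-\sigma h.\tag{2.5}$$

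They imply that

$$\omega=E[v(\omega+a\cdot h)]-E[va]\cdot h=\frac1qE[uv^2]+\sigma|h|^2>0.\tag{2.6}$$

The pair $(h,\omega)$ depends continuously on $(x,\alpha)\in C$. The second equation in (2.5) reads $\tilde Hh=\omega p_{\alpha x}$. Hence, for each $s>0$, the trial point $(x+sh,\alpha-s\omega)$ is exactly the homotopy step (1.3) to the level $\alpha-s\omega$.

Suppose that the trial point lies in $C$, and let $u_s$ and $w_s$ be its slacks and weights. The derivative of $w_s$ at $s=0$ is $wv$, so by (2.5) the predicted relative growth of $W$ is $s$. Define the error $\kappa_s:T\to\mathbb R$ by

$$w_s=w\,(1+sv+s\kappa_s).\tag{2.7}$$

Given $\theta>0$, we call $s$ *acceptable* if the trial point lies in $C$ and

$$\max\{0,\max_T\kappa_s\}-\min\{0,\min_T\kappa_s\}\le\theta.\tag{2.8}$$

**Lemma 2.1:** For each $N<\infty$ there is an $\bar s>0$ with the following property. If $(x,\alpha)\in C$ satisfies $|x|\le N$ and $|h|\le N$, and if $|v|\le N$ and $|h|^2\le Nu$ on $T$, then every $s\in(0,\bar s]$ is acceptable. In particular, a single $\bar s$ serves for any compact subset of $C$.

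**Proof:** Let $M$ be a Lipschitz constant for $\nabla_x\phi(\cdot,t)$ on the ball of radius $2N$. For $s\le1$,

$$|u_s-u(1-sv/q)|\le\tfrac12Ms^2|h|^2\le\tfrac12MNs^2u.$$

Thus $u_s/u=1-sv/q+O(s^2)$, uniformly. For small $s$ this is positive, and raising it to the power $-q$ gives $\kappa_s=O(s)$. ■

The following algorithm is therefore well defined.

**Algorithm H**

*Data:* $(x_0,\alpha_0)\in C$, $q\ge1$, $\sigma>0$, $\theta>0$, $\beta\in(0,1)$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $(h_i,\omega_i)$ from the linear system (2.4), (2.5) at $(x_i,\alpha_i)$.

*Step 2:* Let $s_i$ be the largest acceptable number in $\{1,\beta,\beta^2,\dots\}$.

*Step 3:* Set $x_{i+1}=x_i+s_ih_i$ and $\alpha_{i+1}=\alpha_i-s_i\omega_i$. Increase $i$ by one and return to Step 1. ■

Three observations may be helpful.

(i) An iteration uses the gradients at one point and solves one linear system. Step 2 needs only new function values. Neither $p$ nor $\nabla_xp$ is ever tested, and no parameter is driven to zero.

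(ii) By (2.3), $(h,-\omega)$ is the direction of steepest descent for $\alpha$ in a Riemannian metric on $C$. For affine components, $q=1$ and $\sigma=0$, it is Dikin's direction.

(iii) As in [Pol.1], we assume that integrals and maxima over $T$ are evaluated exactly. For finite minimax problems they are finite sums and maxima.

## 3. PROOF OF CONVERGENCE

Recall that $\partial\psi(\hat x)$ is the convex hull of the gradients $\nabla_x\phi(\hat x,t)$ for which $\phi(\hat x,t)=\psi(\hat x)$ [Cla.1]. A subscript $i$ denotes evaluation at $(x_i,\alpha_i)$, and $\kappa_i$ is the error of the step taken. We put

$$\lambda_i\triangleq\alpha_i-\alpha_{i+1}=s_i\omega_i,\qquad \Delta_i\triangleq|x_{i+1}-x_i|,\qquad b_i\triangleq\max\{0,\max_T\kappa_i\}.$$

By (2.6), for every $\tau>0$,

$$\Delta_i\le\sqrt{s_i\lambda_i/\sigma}\le\tau s_i+\frac{\lambda_i}{4\sigma\tau}.\tag{3.1}$$

The first lemma is the argument of Lemma 2.1 in [Pol.1].

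**Lemma 3.1:** If $x$ remains bounded and $\delta\triangleq\min_Tu\to0$, then $\int w\to\infty$.

**Proof:** Let $L$ be a Lipschitz constant for $\phi(x,\cdot)$. On one side of a minimizer of $u$ there is an interval of length $1/2$. Hence $\int w\ge\int_0^{1/2}(\delta+Lt)^{-q}dt$, which tends to infinity because $q\ge1$. ■

The next lemma records what the test (2.8) gives us.

**Lemma 3.2:** Let $\theta\le1$. Then $0\le b_i\le\theta$, $|\kappa_i|\le1$, and

$$1+(b_i+1-\theta)s_i\le W_{i+1}/W_i\le1+2s_i\le3.\tag{3.2}$$

Moreover, for every continuous $g:T\to\mathbb R$, with $g^-\triangleq\max\{-g,0\}$,

$$\int gw_{i+1}\le(1+b_is_i)\int gw_i+s_iW_iE_i[gv_i]+s_i\int g^-w_i.\tag{3.3}$$

**Proof:** By (2.8), $b_i\le\theta$ and $b_i-\theta\le\kappa_i\le b_i$. Integrating (2.7) gives $W_{i+1}/W_i=1+s_i(1+E_i[\kappa_i])$, which yields (3.2). Since $-1\le\kappa_i-b_i\le0$, we have $\kappa_ig\le b_ig+g^-$. Multiplying (2.7) by $g$ and integrating yields (3.3). ■

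The idea of the main proof is to regard $\sum s_i$ as time. Inequality (3.3) shows that each visit to a neighborhood of a nonstationary point lasts a bounded time. Inequality (3.1) shows that, late in the run, a bounded time is too short to leave that neighborhood.

**Theorem 3.3:** Suppose that Assumption 1 holds, and that $q\ge1$, $\sigma>0$ and $0<\theta\le1$. If $\hat x$ is an accumulation point of a sequence $\{x_i\}$ generated by Algorithm H, then $\alpha_i\downarrow\psi(\hat x)$, $W_i\to\infty$, $\sum s_i=\infty$, and $0\in\partial\psi(\hat x)$.

**Proof:** The levels decrease and $\alpha_i>\psi(x_i)$, so they converge to some $\hat\alpha\ge\psi(\hat x)$. Hence $\sum\lambda_i<\infty$.

If $\hat\alpha>\psi(\hat x)$, infinitely many iterates lie in a compact subset of $C$. Along these, $\omega_i$ is bounded away from zero by continuity, and so is $s_i$ by Lemma 2.1. This contradicts $\lambda_i\to0$. Thus $\hat\alpha=\psi(\hat x)$. Since $W_i$ is nondecreasing, Lemma 3.1 gives $W_i\to\infty$, and then (3.2) gives $\sum s_i=\infty$.

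Suppose that $0\notin\partial\psi(\hat x)$. By separation, there is a vector $d$ with $\nabla_x\phi(\hat x,t)\cdot d\ge2$ for all active $t$. By compactness, there is an $\varepsilon>0$ such that

$$|x-\hat x|\le\varepsilon,\quad\phi(x,t)\ge\psi(\hat x)-\varepsilon\quad\Longrightarrow\quad\nabla_x\phi(x,t)\cdot d\ge1.$$

Let $B$ be the closed ball of radius $\varepsilon$ about $\hat x$, and let $g_i\triangleq a_i\cdot d-1$. If $x_i\in B$ and $g_i(t)<0$, then $u_i(t)>\varepsilon$. Hence there is a constant $K_0$ such that $\int g_i^-w_i\le K_0$ whenever $x_i\in B$. For such $i$, define

$$R_i\triangleq K_0+\int g_iw_i,\qquad m_i\triangleq R_i/W_i.$$

The numbers $m_i$ are nonnegative and bounded.

Let $x_i,x_{i+1}\in B$. By (2.5), $s_iE_i[g_iv_i]\le-s_i+\sigma|d|\Delta_i$. Also $|g_{i+1}-g_i|\le M|d|\Delta_i$, where $M$ is a Lipschitz constant for the gradients on $B$. With $K_1\triangleq(\sigma+M)|d|$, inequality (3.3) therefore gives

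$$R_{i+1}\le(1+b_is_i)R_i-s_i(W_i-K_0)+K_1\Delta_iW_{i+1}.\tag{3.4}$$

By (3.2), $(1+b_is_i)W_i\le W_{i+1}\le3W_i$. The first of these inequalities is where $\theta\le1$ is essential. Take $i$ so large that $W_i\ge4K_0$, divide (3.4) by $W_{i+1}$, and use (3.1). We obtain

$$m_{i+1}\le m_i-\frac{s_i}4+K_1\Delta_i\le m_i-\frac{s_i}8+\frac{2K_1^2}{\sigma}\lambda_i.\tag{3.5}$$

Sum (3.5) over $j\le i<k$, and recall that $s_k\le1$. It follows that there is a constant $S$ such that, for all large $j$,

$$x_j,\dots,x_k\in B\quad\Longrightarrow\quad\sum_{i=j}^ks_i\le S.\tag{3.6}$$

In that case (3.1) and the Cauchy-Schwarz inequality give

$$|x_{k+1}-x_j|^2\le S(\alpha_j-\hat\alpha)/\sigma.$$

Choose a large $j$ for which the right side is at most $\varepsilon^2/4$ and $|x_j-\hat x|\le\varepsilon/2$. By induction, $x_k\in B$ for all $k\ge j$. Now (3.6) contradicts $\sum s_i=\infty$. ■

## 4. EXAMPLES AND RATES OF CONVERGENCE

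We first show that the bound on $\theta$ in Theorem 3.3 cannot be raised.

**Problem JAM:** Let $0<\varepsilon<1$, $x=(\xi,\eta)\in\mathbb R^2$, and

$$\psi(x)=\max\{\xi+\tfrac12\eta^2,\ \varepsilon(\xi+\eta^2)\}.\tag{4.1}$$

Both components have a positive derivative with respect to $\xi$, so no point is stationary. ■

**Theorem 4.1:** Let $q\ge1$, $\sigma>0$ and $\beta\theta>1$. If $\varepsilon$ is small enough, there is a nonempty open set of starting points in $C$ from which Algorithm H, applied to Problem JAM, produces $x_i\to0$.

**Proof:** Choose $\rho_0\in(0,\frac12)$ with $1+2\rho_0<\beta\theta$. Put $\nu\triangleq\varepsilon/(1-\varepsilon)$, and fix $\varepsilon$ so small that

$$\beta\theta(1-2\varepsilon/\rho_0)>(1+2\rho_0)(1+\nu+\nu/\rho_0),\qquad 2\nu/\sigma<1/q.\tag{4.2}$$

In this proof the subscripts 1 and 2 label the components, and a prime marks the next iterate. Let $\rho\triangleq w_1/w_2$ and

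$$\Omega_\tau\triangleq\{(x,\alpha)\in C\mid\rho_0\le\rho\le2\theta,\ \ 0<\eta\le\tau,\ \ u_2\le\tau\eta^2\}.$$

The variables $(u_1,u_2,\eta)$ are global coordinates on $\mathbb R^3$ that vanish at $(x,\alpha)=0$. Hence $\Omega_\tau$ is bounded and has interior points. We show that it is invariant for small $\tau$. The symbol $o(1)$ refers to $\tau\to0$, uniformly on $\Omega_\tau$.

*The direction.* Put $y_j\triangleq w_jv_j/W$. By (2.4) and (2.5),

$$y_1+y_2=1,\qquad\sigma h=-(y_1a_1+y_2a_2),\qquad q(a_1-a_2)\cdot h=u_1v_1-u_2v_2,$$

where $a_1=(1,\eta)$ and $a_2=(\varepsilon,2\varepsilon\eta)$. Eliminating $h$ and $y_2$ leaves a linear equation for $y_1$. After scaling, its coefficients differ by $o(1)$ from those of $\varepsilon+(1-\varepsilon)y_1=0$. Thus $y_1=-\nu+o(1)$ and $y_2=1+\nu+o(1)$. It follows that $v_1$ and $v_2$ are bounded, that $v_2>1$, and that

$$v_2-v_1=(1+\rho)(1+\nu+\nu/\rho)+o(1),\qquad h_\eta=-\eta\,(\nu+o(1))/\sigma.\tag{4.3}$$

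*The step size.* The slacks at the trial point are exactly

$$u_j\left(1-\frac{sv_j+s^2A_j}q\right),\qquad A_1\triangleq\frac{qh_\eta^2}{2u_1},\qquad A_2\triangleq\frac{q\varepsilon h_\eta^2}{u_2}.$$

Here $1/A_1=o(1)$ and $A_2/A_1\le2\varepsilon/\rho_0<1$. Since $(1-z/q)^{-q}\ge1+z$ for $z<q$, every trial point in $C$ has $\kappa_j\ge sA_j\ge0$. So an acceptable $s$ satisfies $sA_1\le\theta$.

On the larger range $sA_1\le\theta/\beta$, we have $s=o(1)$, the trial point lies in $C$, and $\kappa_j=sA_j+O(s)$. The step $s$ actually taken is therefore less than 1. Hence $s/\beta$ was rejected, which forces $sA_1\ge\beta\theta-o(1)$. Consequently

$$\beta\theta(1-2\varepsilon/\rho_0)-o(1)\le\kappa_1-\kappa_2\le\theta.\tag{4.4}$$

*Invariance.* We have

$$\frac{\rho'}{\rho}=\frac{1+s(v_1+\kappa_1)}{1+s(v_2+\kappa_2)}=1+o(1).$$

By (4.2)-(4.4), this ratio exceeds 1 when $\rho\le2\rho_0$, and is less than 1 when $\rho\ge\theta$. Hence $\rho'\in[\rho_0,2\theta]$. Also $0<\eta'<\eta$, and by (4.2) and (4.3),

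$$(\eta'/\eta)^2\ge1-s/q\ge u_2'/u_2.$$

So $\Omega_\tau$ is invariant.

Finally, $u_2'/u_2=1-O(s)$. If $\sum s_i$ were finite, the iterates would remain in a compact subset of $C$, and Lemma 2.1 would bound $s_i$ away from zero. Thus $\sum s_i=\infty$. It follows that $\eta$, $u_2$ and $u_1$ tend to zero, and hence $x_i\to0$. ■

Together, Theorems 3.3 and 4.1 show that Algorithm H has only stationary accumulation points, for every $\beta$ and every problem satisfying Assumption 1, if and only if $\theta\le1$.

Next we show that the test (2.8) does not obtain convergence by forcing the steps to zero.

**Assumption 2:** The function $\phi$ is $C^2$ in $(x,t)$. The active set at $\hat x$ consists of exactly $n+1$ *contacts*, each of which is

(a) a copy of $[0,1]$ on which $\phi$ does not depend on $t$, or

(b) an interior point with $\phi_{tt}(\hat x,t)<0$, or

(c) an end point with $\phi_t(\hat x,t)\ne0$.

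The origin lies in the interior of the convex hull of the corresponding gradients $\hat a_0,\dots,\hat a_n$ (the Haar condition). ■

**Theorem 4.2:** Let $q=2$, $\sigma>0$ and $0<\theta<1$. Suppose that a sequence generated by Algorithm H has an accumulation point $\hat x$ at which Assumption 2 holds. Then $\inf_is_i>0$, and there are $K<\infty$ and $\gamma\in(0,1)$ such that

$$|x_i-\hat x|+\alpha_i-\psi(\hat x)\le K\gamma^i.$$

**Proof:** Below, $c$ and $K$ are positive constants that may change from line to line, and $\asymp$ denotes comparability up to such constants.

The Haar condition gives $\psi(x)\ge\psi(\hat x)+c|x-\hat x|$ near $\hat x$. By Theorem 3.3 and (3.1), $\psi(x_i)<\alpha_i\downarrow\psi(\hat x)$ and $\Delta_i\to0$. Hence $x_i\to\hat x$. From now on $i$ is large and is suppressed, a prime marks the next iterate, and $j$ labels the contacts.

*Local structure.* Choose disjoint sets $T_j$, namely the whole copy in case (a) and a small interval about the contact otherwise. Let $t_j$ minimize $u$ on $T_j$, and put $\delta_j\triangleq u(t_j)\to0$ and $a_j\triangleq a(t_j)\to\hat a_j$. Outside the $T_j$ we have $u\ge c$. On $T_j$, in the three cases respectively,

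$$u=\delta_j,\qquad u\asymp\delta_j+|t-t_j|^2,\qquad u\asymp\delta_j+|t-t_j|.$$

With $k_j=0,\frac12,1$ respectively, it follows that

$$|a-a_j|^2\le Ku\ \text{ on }T_j,\qquad\int_{T_j}u^{-r}\asymp\delta_j^{\,k_j-r}\quad(r=2,\tfrac52,3).\tag{4.5}$$

*Every contact keeps a share of the weight.* Fix $j$. Let $\pi$ be the $j$th barycentric coordinate with respect to $\hat a_0,\dots,\hat a_n$, so that $y\triangleq\pi(0)>0$. Put $g(t)\triangleq\pi(a(t))$ and $m\triangleq E[g]$.

Since $W\to\infty$, the normalized weights concentrate at the contacts, so $E|g-1_{T_j}|\to0$. In particular, $E[g\kappa]\ge-m-o(1)$. By (2.5), $E[gv]=\pi(-\sigma h)\ge y-K|h|$. Also $|g'-g|\le K\Delta$. Thus (2.7) and (3.1) give

$$\frac{W'}Wm'\ge m+s\,(y-m-o(1))-K\Delta\ge(1-s)m+\frac{sy}2-K\lambda.$$

Since $1\le W'/W\le1+2s$, the quantity $\zeta\triangleq\max\{y/6-m,0\}$ satisfies

$$\zeta'\le(1-s)\zeta+K\lambda.$$

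Because $\sum s_i=\infty$ and $\sum\lambda_i<\infty$, we get $\zeta\to0$. Therefore $E[1_{T_j}]\ge c$. By (4.5), $\delta_j^{\,k_j-2}\asymp W$, and so

$$cW^{-1}\le\delta_j\le KW^{-1/2},\qquad E[1_{T_j}/u]\asymp1/\delta_j.\tag{4.6}$$

*Bound on $h$.* Put $z_j\triangleq\omega+a_j\cdot h$. On $T_j$ we have $z_j^2\le2(\omega+a\cdot h)^2+Ku|h|^2$. Multiply by $1_{T_j}/u$, apply $E$, and use (2.6) and (4.6). This gives $z_j^2\le K\delta_j\omega$. The vectors $(1,a_j)$ converge to a basis of $\mathbb R^{n+1}$, so

$$\omega+|h|\le K\max_j|z_j|\le K(\omega W^{-1/2})^{1/2}.$$

Hence $\omega+|h|\le KW^{-1/2}$. By (4.6), $|h|^2\le Ku$ on $T$.

*Bound on $v$.* By the last inequality and (4.5), $v=2z_j/u+O(1)$ on $T_j$, and $v=O(1)$ elsewhere. Substitution in (2.5) gives

$$\sum_jz_j\,E[1_{T_j}/u]\,(1,\tilde a_j)=O(1),\qquad\tilde a_j\triangleq\frac{E[1_{T_j}a/u]}{E[1_{T_j}/u]}.$$

By (4.5), $|\tilde a_j-a_j|\le K\delta_j^{1/2}$, so the vectors $(1,\tilde a_j)$ also converge to a basis. Hence $|z_j|\le K\delta_j$, and $|v|\le K$ on $T$.

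Lemma 2.1 now gives $s_i\ge c$. Since $\theta<1$, (3.2) shows that $W_i$ grows geometrically. Finally,

$$\delta_j=\alpha-\psi(\hat x)-\hat a_j\cdot(x-\hat x)+o(|x-\hat x|).$$

The vectors $(1,-\hat a_j)$ form a basis, so $|x-\hat x|+\alpha-\psi(\hat x)\le K\max_j\delta_j\le KW^{-1/2}$. ■

**Problem ABS:** Let $n=1$, $\phi^1(x,t)=-x$ and $\phi^2(x,t)=x-t$, so that $\psi(x)=|x|$. Assumption 2 holds at the solution. By Theorems 3.3 and 4.2, Algorithm H with $q=2$ and $\theta<1$ converges linearly from every starting point.

In contrast, the conceptual Algorithm 1 of [Pol.1] sets $\alpha=\psi(x_i)$ and minimizes exactly

$$p(x,\alpha)=\frac1{\alpha+x}+\log\frac{\alpha-x+1}{\alpha-x}.$$

The minimizer satisfies $(\alpha+x)^2=(\alpha-x)(\alpha-x+1)$, that is, $x=\alpha/(1+4\alpha)$. For $x_0>0$ that algorithm therefore produces $x_i=x_0/(1+4ix_0)$. ■

Our last result shows that on affine problems the homotopy step attains the order $1/i$ whatever the active set. Here we take $\sigma=0$.

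**Theorem 4.3:** Suppose that $\phi(\cdot,t)$ is affine and that $\psi$ has bounded level sets, with minimum value $\psi^*$. Let $L$ bound both $\alpha_0-\phi(x,t)$ and the Lipschitz constant of $\phi(x,\cdot)$ on the set $\{\psi\le2\alpha_0-\psi^*\}$. Then Algorithm H with $q=2$, $\sigma=0$ and $0<\theta\le1/3$ is well defined, and

$$\limsup_{i\to\infty}\ i\,(\alpha_i-\psi^*)\le\frac{K\,lL}{\beta\theta},$$

where $K$ is an absolute constant.

**Proof:** If $\omega+a\cdot h\equiv0$ with $h\ne0$, then $\psi$ is affine along a line, contrary to boundedness of the level sets. So (2.3) is still strictly convex. We have $u_s=u(1-sv/2)$ and $\kappa_s\ge0$. Lemma 3.2 does not use $\sigma>0$, and now $W_{i+1}\ge(1+s_i)W_i$. Put $e_i\triangleq\alpha_i-\psi^*$.

*The decrease in one step.* Let $V\triangleq\max_T|v|\ge1$ and $r\triangleq v/V$. For $|z|\le1$ we have $0\le(1-z/2)^{-2}-1-z\le2z^2$. So every $s\le\theta/(2V^2)$ is acceptable, and (2.6) gives

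$$\lambda_iW_i\ge\frac{\beta\theta}4\int\frac{r^2}u.$$

The two points $(x\pm2h/V,\ \alpha\mp2\omega/V)$ have the nonnegative slacks $u(1\mp r)$. The first shows that $2\omega/V\le e_0$, so both have $\psi\le2\alpha_0-\psi^*$. Hence both slacks are $L$-Lipschitz in $t$. Thus $|\partial_tu|+|\partial_t(ur)|\le L$ almost everywhere, which implies $|\partial_tr|\le L/u$.

Consider a copy of $[0,1]$ on which $|r|$ attains the value 1. If $|r|>1/2$ throughout that copy, then $\int r^2/u\ge1/(4L)$, because $u\le L$. Otherwise $\int r^2/u\ge L^{-1}\int r^2|\partial_tr|\ge7/(24L)$. In both cases

$$\lambda_iW_i\ge\frac{\beta\theta}{16L}.\tag{4.7}$$

Since $\sum\lambda_i\le e_0$, it follows that $W_i\to\infty$.

*The error in terms of $W_i$.* Let $x^*$ be a minimizer, and put

$$g\triangleq\psi^*-\phi(x^*,\cdot)=u_i-e_i+a\cdot(x_i-x^*)\ge0.$$

Let $R_i\triangleq\int gw_i\ge0$ and $p_i\triangleq\int1/u_i\le\sqrt{lW_i}$. By (2.5), $E_i[gv_i]=E_i[u_iv_i]-e_i$. By convexity of $1/u$, we have $s_iW_iE_i[u_iv_i]\le2(p_{i+1}-p_i)$. Hence (3.3) shows that $D_i\triangleq R_i-2p_i$ satisfies

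$$D_{i+1}\le(1+\theta s_i)D_i+2\theta s_ip_i-s_ie_iW_i.\tag{4.8}$$

Let $\gamma\triangleq\log_2(4/3)<1/2$. By concavity, $1+\theta s\le(1+s)^\gamma$ on $[0,1]$, so

$$1\le\prod_{k=j}^{i-1}(1+\theta s_k)\le(W_i/W_j)^\gamma.$$

Iterate (4.8), using $D_i\ge-2\sqrt{lW_i}$, $D_0\le R_0$, and $e_j\ge e_i$ for $j<i$. We get

$$e_i\sum_{j<i}s_jW_j\le2\sqrt{lW_i}+R_0(W_i/W_0)^\gamma+2\theta\sqrt l\,W_i^\gamma\sum_{j<i}s_jW_j^{1/2-\gamma}.$$

By (3.2), the sum on the left is at least $(W_i-W_0)/2$. The sum on the right is at most an absolute multiple of $W_i^{1/2-\gamma}$, because

$$W_{j+1}^{1/2-\gamma}-W_j^{1/2-\gamma}\ge(2^{1/2-\gamma}-1)\,s_jW_j^{1/2-\gamma}.$$

Hence $\limsup e_i^2W_i\le K_0l$ for an absolute constant $K_0$. By (4.7),

$$\liminf_{i\to\infty}\left(\frac1{e_{i+1}}-\frac1{e_i}\right)\ge\liminf_{i\to\infty}\frac{\lambda_iW_i}{e_i^2W_i}\ge\frac{\beta\theta}{16K_0lL}.$$

Summing over $i$ gives the result. ■

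## 5. CONCLUSION

When the gradients are locally Lipschitz, the inner minimization in the barrier function method is not needed for convergence. The homotopy step suffices if the errors in the weights compound no faster than the total weight grows. The regularizing term in $\tilde H$, introduced in [Pol.1] to avoid second derivatives, is what rules out spurious accumulation points in our proof.

These results do not show that centering should be abandoned in practice. For $\theta\le1$ the total weight never decreases, so the iterates may approach the boundary of $C$ long before they approach a solution. We have no iteration bound for general nonconvex problems, and we report no numerical experiments. We also leave open the case of merely continuous gradients and, for a fixed $\beta$, the range $1<\theta\le1/\beta$.

## 6. APPENDIX: PROBLEMS WITH INEQUALITY CONSTRAINTS

Let $T_0$ be a nonempty union of copies of $[0,1]$ in $T$, with indicator function $\chi$. Consider the problem

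$$\min\{\psi(x)\mid\phi(x,t)\le0\ \text{ for all }t\notin T_0\},\qquad\psi(x)\triangleq\max_{t\in T_0}\phi(x,t).\tag{A.1}$$

Redefine $u\triangleq\chi\alpha-\phi$, $C\triangleq\{(x,\alpha)\mid u>0\text{ on }T\}$ and $W\triangleq\int\chi w$, keeping $E[g]=W^{-1}\int gw$. Replace $\omega+a\cdot h$ by $\chi\omega+a\cdot h$ in (2.3) and (2.4). The first equation in (2.5) becomes $E[\chi v]=1$. Relations (2.6) and (3.1), and Lemmas 2.1, 3.1 and 3.2, hold with the same proofs, except that now $W_{i+1}/W_i=1+s_i(1+E_i[\chi\kappa_i])$. Algorithm H then generates strictly feasible points.

**Theorem A.1:** Let $q\ge1$, $\sigma>0$ and $0<\theta<1$. Suppose that $\{x_i\}$ is bounded, and that at each accumulation point the convex hull of the active constraint gradients does not contain the origin. Then every accumulation point is a Karush-Kuhn-Tucker point of (A.1).

**Proof:** Boundedness gives $\sum\lambda_i<\infty$ and $\Delta_i\to0$. We first show that

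$$\int w_i\le KW_i\quad\text{for some constant }K.\tag{A.2}$$

Let $X$ be the compact set of accumulation points. Separation, compactness and a partition of unity give an $\varepsilon>0$ and a bounded Lipschitz vector field $d(\cdot)$ such that

$$\operatorname{dist}(x,X)\le\varepsilon,\quad t\notin T_0,\quad\phi(x,t)\ge-\varepsilon\quad\Longrightarrow\quad\nabla_x\phi(x,t)\cdot d(x)\ge1.$$

Put $g_i\triangleq a_i\cdot d(x_i)+\Lambda\chi$, with $\Lambda$ so large that $g_i\ge1$ on $T_0$. For large $i$, we have $g_i\ge1$ except where $u_i>\varepsilon$. Hence there is a $K_0$ such that

$$\int g_i^-w_i\le K_0,\qquad R_i\triangleq K_0+\int g_iw_i\ge\int w_i.$$

Moreover $E_i[g_iv_i]=\Lambda-\sigma h_i\cdot d(x_i)$ and $|g_{i+1}-g_i|=O(\Delta_i)$. So (3.3) gives, for a suitable $K_1$,

$$(1-K_1\Delta_i)R_{i+1}\le(1+b_is_i)R_i+s_i(\Lambda W_i+K_0)+K_1\Delta_iW_i.$$

Let $m_i\triangleq R_i/W_i\ge1$ and $c\triangleq(1-\theta)/2$. By (3.2), $(1+b_is_i)W_i/W_{i+1}\le1-cs_i$. Once $K_1\Delta_i\le1/2$, division by $W_{i+1}$ and (3.1) give, for suitable $K_2$ and $K_3$,

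$$m_{i+1}\le(1-cs_i+4K_1\Delta_i)m_i+K_2s_i\le(1-\tfrac12cs_i+K_3\lambda_i)m_i+K_2s_i.$$

Thus $m_{i+1}\le(1+K_3\lambda_i)\max\{m_i,2K_2/c\}$. Since $\sum\lambda_i<\infty$, the $m_i$ are bounded, and (A.2) follows.

Now let $(\hat x,\hat\alpha)$ be an accumulation point. As in Theorem 3.3, it cannot lie in $C$. Lemma 3.1 and (A.2) then give $W_i\to\infty$. Hence $\sum s_i=\infty$ and $\hat\alpha=\psi(\hat x)$.

Suppose that the origin is not in the convex hull of all the active gradients at $\hat x$, objective and constraint together. Choose $d$ whose inner product with each of them is at least 2, and put $g_i\triangleq a_i\cdot d-\chi$. Then $E_i[g_iv_i]=-1-\sigma h_i\cdot d$, as in Theorem 3.3. The rest of that proof used $\int w_i=W_i$ only to bound $m_i$ and to bound $\int|g_{i+1}-g_i|w_{i+1}$ by a multiple of $\Delta_iW_{i+1}$. Both bounds follow from (A.2), so we reach the same contradiction.

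The origin is therefore a convex combination of active gradients. By hypothesis, this combination gives positive weight to the objective. ■

If the constraints are convex in $x$, the hypothesis on their gradients follows from strict feasibility of $x_0$. In particular, Theorem A.1 applies to any objective with a locally Lipschitz gradient on a polytope with a strictly feasible point, without nondegeneracy or strict complementarity.
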